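# The Broximal Point Method under Unbiased Errors: Hitting Times Are Towers of Height $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Broximal Point Method* (BPM) minimizes a convex function over a ball of radius $t$ around the current iterate. Abdikarimova, Mahran and Richtárik (2026) analyzed it under adversarial errors and observed that errors of size $t$ can halt it. We ask what happens when the errors are larger than the radius but unbiased. Suppose that they have conditional mean zero and variance at most $\sigma^2t^2$, and that each is at most a fixed fraction of $t$ with a fixed positive probability. We prove that, for every $\sigma$, the iterates come within distance $t$ of the minimizers in finite expected time. The bound is linear in the initial distance and uniform over all convex objectives on $\mathbb R^d$. It is a tower of $d$ exponentials in a power of $\sigma$, and we show that this height is exact, already for polyhedral norms. The dependence on the dimension changes abruptly at $\sigma=1$. Below this value there is a dimension-free bound, whereas for every fixed $\sigma>1$ the worst case is a tower of height $d+O(\log^*d)$.

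## 1 Introduction

Let $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, and suppose that the problem

$$\min_{x\in\mathbb R^d}\phi(x)$$

has a nonempty solution set $\mathcal X_\star$. Write $D_0=\operatorname{dist}(x_0,\mathcal X_\star)$ for the initial distance.

BPM moves from $x_k$ to a minimizer of $\phi$ over the Euclidean ball $B_t(x_k)$. The iteration appears in Carmon et al. (2020) and was developed by Gruntkowska et al. (2025), who proved that it terminates within $\lceil D_0^2/t^2\rceil$ steps. In fixed dimension, Richtárik and Li (2026) improved this to $O_d(1+D_0/t)$. Neither bound involves a Lipschitz constant, a growth condition or any other parameter of $\phi$.

Abdikarimova et al. (2026) asked how much of this survives when each step is perturbed. They obtained objective-independent bounds on the time $K_t$ needed to come within distance $t$ of $\mathcal X_\star$, for errors that are summable or uniformly smaller than $D_0-\sqrt{D_0^2-t^2}$. For errors uniformly smaller than $t$, they proved function-value estimates. They also noted that errors of size $t$ can undo every step.

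Their guarantees hold path by path, so they do not use cancellation between random errors. This suggests the question studied here. *Does an objective-independent bound on $\mathbb E K_t$ survive unbiased errors that are much larger than the radius?* The usual distance argument gives no answer. An exact step is only guaranteed to remove $t^2$ from the squared distance, and noise of variance $\sigma^2t^2$ puts back more than that when $\sigma>1$. For explicit normalized subgradient steps the answer is in fact negative (Section 4.2).

For broximal steps the answer is positive, provided that each step is accurate with some fixed probability. Let $\exp_j$ denote the $j$-fold iterated exponential, with $\exp_0(x)=x$. For fixed $d\ge2$, large $\sigma$ and every $D\geq3$, we prove

$$\max\{\exp_{d-1}(c\sigma^2)\,D,\ \exp_d(c\sigma^2)\}\ \le\ \sup\mathbb EK_t\ \le\ \exp_{d-1}(\sigma^{41d})\,D+\exp_d(\sigma^{41d}).\tag{1}$$

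The supremum is over all objectives, admissible errors and starting points with $D_0\le Dt$. Thus the linear bound of the exact method survives noise of any finite variance, and each dimension costs exactly one exponential. To our knowledge, it was not known that this supremum is finite for any $\sigma>1$ and $d\ge2$, even for Gaussian errors.

Section 3 contains the upper bounds and Section 4 the lower bounds. The main upper bound is derived from two lemmas in the text. All remaining proofs are in Appendix A.

## 2 Preliminaries

**Assumption 2.1.** The function $\phi$ is proper, closed and convex, and $\mathcal X_\star\neq\emptyset$.

### 2.1 Exact broximal steps

Suppose that $B_t(x)$ meets $\operatorname{dom}\phi$ but not $\mathcal X_\star$. Then $\phi$ has a unique minimizer $y=\operatorname{brox}^t_\phi(x)$ on $B_t(x)$, and $\|x-y\|=t$ (Gruntkowska et al., 2025, Theorem D.1). By uniqueness, $y$ is the projection of $x$ onto $\{z:\phi(z)\le\phi(y)\}$. Every $z$ in this sublevel set therefore satisfies

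$$\langle x-y,\,y-z\rangle\ge0,\qquad \|y-z\|^2\le\|x-z\|^2-\|x-y\|^2.\tag{2}$$

### 2.2 Broximal steps with unbiased errors

Starting from a deterministic $x_0\in\operatorname{dom}\phi$, Inexact BPM performs

$$y_{k+1}=\operatorname{brox}^t_\phi(x_k),\qquad x_{k+1}=y_{k+1}+e_k$$

until the hitting time $K_t=\inf\{k\ge0:\operatorname{dist}(x_k,\mathcal X_\star)\le t\}$. For $k<K_t$ we write

$$n_k=\frac{x_k-y_{k+1}}{t},\qquad L_k=\{z:\phi(z)\le\phi(y_{k+1})\}.$$

Thus $n_k$ is a unit outer normal to $L_k$ at $y_{k+1}$.

**Assumption 2.2 (Unbiased, occasionally accurate errors).** Let $\sigma\ge0$, $p\in(0,1)$ and $q\in[0,1)$. The iterates $x_k$ are adapted to a filtration $(\mathcal F_k)$. On $\{k<K_t\}$, the ball $B_t(x_k)$ meets $\operatorname{dom}\phi$, and

$$\mathbb E[e_k\mid\mathcal F_k]=0,\qquad \mathbb E[\|e_k\|^2\mid\mathcal F_k]\le\sigma^2t^2,\qquad \mathbb P(\|e_k\|\le qt\mid\mathcal F_k)\ge p.\tag{3}$$

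The domain condition is automatic for real-valued $\phi$. The law of $e_k$ may depend on the entire past. Any i.i.d. sequence with mean zero, finite variance and $\mathbb P(\|e_0\|<t)>0$ satisfies (3) for suitable parameters. This includes centered Gaussian noise of any covariance.

**Definition 2.3 (Worst-case hitting time).** For fixed $p$ and $q$, let $W_d(\sigma,D)$ be the supremum of $\mathbb EK_t$ over all instances on $\mathbb R^d$ that satisfy Assumptions 2.1 and 2.2 and have $D_0\le Dt$. By scaling, it does not depend on $t$.

**Relation to other stochastic error models.** Accuracy with a fixed conditional probability is a familiar hypothesis for trust-region and line-search methods with random models (Bandeira et al., 2014; Cartis and Scheinberg, 2018). Those analyses use smoothness, an acceptance test and an adaptive radius or stepsize. Here every step is accepted, the radius is fixed, and $p$ may be arbitrarily small. Convergence results for stochastically perturbed proximal methods, such as Combettes and Pesquet (2016), impose summability conditions on the errors, which we do not.

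## 3 Expected hitting time guarantees

### 3.1 Errors of small variance

When $\sigma<1$, the distance argument for the exact method applies with little change.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2 with $\sigma<1$,*

$$\mathbb EK_t\le\frac{D_0^2}{(1-\sigma^2)t^2}.$$

### 3.2 Errors of arbitrary variance

Set $s=1+\sigma$ and

$$A=(32(d+2))^{(d+4)/2},\qquad N_0=\left\lceil\max\left\{(2^{d+8}As)^8,\ \frac1p,\ \frac5{1-q}\right\}\right\rceil,\qquad Q=N_0^{5d}.$$

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2,*

$$\mathbb EK_t\le\exp_{d-1}(Q)\,\frac{D_0}{t}+\exp_d(Q).$$

The proof follows the normals $n_k$ over longer and longer time intervals. If the method makes little net progress, they must spread into one more dimension at each new time scale. This cannot go on for more than $d$ scales.

From now on we scale so that $t=1$. In the rest of this section we assume $D_0>1$, since otherwise $K_t=0$. Fix a positive integer $H$, and put $\tau=\min\{K_t,H\}$ and $T=\mathbb E\tau$. For $k\ge\tau$, redefine

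$$x_{k+1}=y_{k+1}=x_k,\qquad n_k=e_k=0,\qquad L_k=\mathbb R^d.$$

Then (3) holds for all $k$, and so does (2) with $x=x_k$, $y=y_{k+1}$ and $z\in L_k$.

The first lemma shows that, during a long run, the normals nearly cancel on most intervals.

**Lemma 3.3 (Cancellation).** *For every integer $N\ge1$,*

$$\mathbb E\sum_{i\ge0}\Bigl\|\sum_{iN\le k<(i+1)N}n_k\Bigr\|\le 6As\,\bigl(N^{3/4}D_0+N^{-1/4}T\bigr).$$

Define the time scales by

$$N_{j+1}=N_j^{16M_j},\qquad M_j=N_j^{4d}.$$

Note that $N_0\ge2^{72}$ and that $N_j$ divides $N_{j+1}$.

**Definition 3.4 (Slow and spread blocks).** A *$j$-block* is an integer interval $I=[iN_j,(i+1)N_j)$ contained in $[0,\tau)$. It is *slow* if

$$\Bigl\|\sum_{k\in I}n_k\Bigr\|\le\tfrac14N_j^{7/8}\qquad\text{and}\qquad\sum_{k\in I}\|e_k\|\le N_j^2.$$

It is *spread* if $\sum_{k\in I}\operatorname{dist}(n_k,E)\ge N_j^{7/8}$ for every linear subspace $E$ of dimension $j$.

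Every $0$-block is spread, and no $d$-block is spread.

**Lemma 3.5 (Gaining a dimension).** *Let $0\le j<d$, let $a\geq0$ be a multiple of $N_{j+1}$, and let $I'=[a,a+N_{j+1})$. There is an event $\mathcal B_{I'}$ with $\mathbb P(\mathcal B_{I'}\mid\mathcal F_a)\le1/N_j$ outside which the following holds. If $I'\subseteq[0,\tau)$ and at least half of its $j$-blocks are both slow and spread, then $I'$ is a spread $(j+1)$-block.*

*Proof of Theorem 3.2.* Let $b_j$ be the expected number of indices in $[0,\tau)$ that lie in no spread $j$-block. Then $b_0\le N_0$ and $b_d=T$. Let $f_j$ be the expected number of indices that lie in a $j$-block that is not slow. Put $\gamma=2^{-d-3}$.

We count the blocks violating each condition for slowness. Lemma 3.3 and the bound $\mathbb E\sum_{k<\tau}\|e_k\|\le\sigma T$ give

$$
\begin{aligned}
f_j&\le4N_j^{1/8}\cdot6As\bigl(N_j^{3/4}D_0+N_j^{-1/4}T\bigr)+\frac{\sigma T}{N_j}\\
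&\le25AsN_j^{-1/8}(N_jD_0+T)\le\gamma(N_jD_0+T).
\end{aligned}
$$

By Lemma 3.5, an index counted by $b_{j+1}$ lies in an interval of one of three types:

- The final incomplete interval. This contributes at most $N_{j+1}$.
- An interval $I'$ that starts before $\tau$ and for which $\mathcal B_{I'}$ occurs. Since $\{a<\tau\}\in\mathcal F_a$, these contribute at most $(T+N_{j+1})/N_j\le\gamma T+N_{j+1}$.
- A $(j+1)$-block in which more than half of the $j$-blocks are not both slow and spread. These contribute at most $2(b_j+f_j)$.

Consequently, for $j<d$,

$$b_{j+1}\le2b_j+3\gamma T+N_{d-1}D_0+2N_d.$$

Iterating gives $T\le\frac38T+2^d(N_{d-1}D_0+3N_d)$. As $T$ is finite,

$$T\le2^{d+3}(N_{d-1}D_0+N_d).$$

Finally, $Q_j=N_j^{5d}$ satisfies $\log Q_{j+1}=80dN_j^{4d}\log N_j\le Q_j$. Hence $2^{d+3}N_j\le Q_j\le\exp_j(Q)$. Letting $H\to\infty$ completes the proof. ∎

## 4 Lower bounds

### 4.1 Towers are necessary

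**Theorem 4.1.** *Fix $p\in(0,1)$ and $q\in[0,1)$. There are $c,\sigma_0>0$, depending only on $p$, such that the following statements hold.*

*(i) If $\sigma\ge\sigma_0$, then $W_d(\sigma,3)\ge\exp_d(c\sigma^2)$ for every $d\ge1$. Moreover, $W_d(\sigma,D)\ge\exp_{d-1}(c\sigma^2)\,D$ for all $d\ge2$ and $D\ge3$.*

*(ii) For every $\sigma>1$ there is $d_0=d_0(p,\sigma)$ such that $W_d(\sigma,3)\ge\exp_{d-d_0}(1)$ for all $d\ge d_0$.*

*(iii) If $\sigma\ge\sigma_0$ and $d$ is even, the supremum defining $W_d(\sigma,3)$ is at least $\exp_{d/2}(c\sigma^2)$ even when restricted to errors that always satisfy $\|e_k\|\le\sigma t$.*

*The objectives can be taken to be norms, and polyhedral norms in (i) and (ii).*

Since $Q=O(\sigma^{40d})$ for fixed $d,p,q$, Theorem 3.2 and part (i) give (1). Part (iii) shows that towers occur without heavy tails.

For the construction, write $\mathbb R^d$ as an ordered product of factors, each a line or a plane, and write $x=(x^{(1)},\dots,x^{(m)})$ accordingly. The objectives are

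$$\phi_\epsilon(x)=\max_{1\le i\le m}\epsilon^i\|x^{(i)}\|,\qquad \epsilon>0.$$

As $\epsilon\downarrow0$, a broximal step treats the factors in strict order of priority. The limiting map $\Pi$ is defined as follows. If $\|x\|\le1$, then $\Pi(x)=0$. Otherwise, let $l$ be the first index with $\sum_{i\le l}\|x^{(i)}\|^2>1$. The map $\Pi$ sets the components before $l$ to zero, moves $x^{(l)}$ toward zero by $(1-\sum_{i<l}\|x^{(i)}\|^2)^{1/2}$, and keeps the later components.

**Definition 4.2 (Persistent error rules).** An *error rule* consists of a set $\mathbb Z^d\subseteq\mathcal S\subseteq\mathbb R^d$ and, for each $y\in\mathcal S$, the law of a mean-zero vector $e$ with $\Pi(y+e)\in\mathcal S$ almost surely. Its *variance* is $\sup_y\mathbb E\|e\|^2$, and its *failure probability* is $\sup_y\mathbb P(e\ne0)$. It generates the unstopped Markov chain

$$y_{k+1}=\Pi(x_k),\qquad x_{k+1}=y_{k+1}+e_k,$$

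where $e_k$ is drawn from the law attached to $y_{k+1}$. A time $k$ is *idle* if $\|x_k\|\le1$. The rule is *$(\alpha,\ell)$-persistent* if, from every $y_1\in\mathcal S$, none of the times $1,\dots,\ell$ is idle with probability at least $\alpha$.

**Lemma 4.3 (Transfer).** *Suppose that a rule has variance at most $\sigma^2$ and failure probability at most $1-p$. Start its chain at $x_0$ with $\|x_0\|\le D$ and $\Pi(x_0)\in\mathcal S$, and let $K$ be the first idle time. Then $W_d(\sigma,D)\ge\mathbb EK$.*

**Lemma 4.4 (The first exponential).** *Fix $\mu>1$ and a positive integer $J$ with $\lambda:=\mu/J\le(1-p)/2$. There are $\alpha,c_0>0$ such that, for every sufficiently large integer $\Gamma$, there are $(\alpha,\ell)$-persistent rules with $\ell\ge e^{c_0\Gamma}$ and failure probability at most $\lambda$ of each of the following kinds:*

*(a) on one line, with variance at most $\mu(2\Gamma+J)$;*

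*(b) on a product of $\Gamma+J$ lines, with variance at most $\mu$;*

*(c) on one plane, with $\|e\|^2\le J(2\Gamma+J)$ always.*

A factor of lowest priority is moved by $\Pi$ only when the earlier factors are idle. If that happens rarely, very little noise suffices to keep it far from zero.

**Lemma 4.5 (One more exponential).** *Suppose that a rule is $(\alpha,R^6)$-persistent, where $R\ge4$ is an integer and $\alpha':=\alpha-1/R>0$. One can append either a line or a plane as the last factor and obtain a rule that is*

$$\bigl(\alpha'-\ell'e^{-\alpha'R},\ \ell'\bigr)\text{-persistent for every integer }\ell'\ge1.$$

*The variance and the failure probability each increase by at most $1/R$. If a plane is appended, the new error component always has squared norm at most $1/R$.*

### 4.2 Discussion

For fixed $\sigma,p,q$ we have $\log Q=O(d^2\log(2d))$. Hence, for every $\sigma>1$,

$$d-O(1)\le\log^*W_d(\sigma,3)\le d+\log^*d+O(1),$$

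where $\log^*x$ is the number of logarithms needed to bring $x$ to at most $1$. Together with Proposition 3.1, this identifies $\sigma=1$ as the threshold for dimension-free bounds. Table 1 compares the results.

**Table 1: Objective-independent hitting time bounds**, with $D=D_0/t$.

| Result | Errors | Bound |
|---|---|---|
| Richtárik and Li (2026) | None | $O_d(1+D)$ |
| Abdikarimova et al. (2026) | Adversarial, with total size $\Sigma$ | $\lceil(D+\Sigma/t)^2\rceil$ |
| Proposition 3.1 | Assumption 2.2, $\sigma<1$ | $D^2/(1-\sigma^2)$ |
| Theorem 3.2 | Assumption 2.2, any $\sigma$ | $\exp_{d-1}(Q)D+\exp_d(Q)$ |

Three examples, all with $t=1$, explain the hypotheses of Theorem 3.2.

*Unbiasedness cannot be dropped.* Take $\phi(x)=|x|$ and independent errors equal to $0$ with probability $p$ and to $2/(1-p)$ otherwise. While $x_k>1$, the iterates follow a random walk with drift $+1$. From a large $x_0$, we get $K_t=\infty$ with positive probability.

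*The value $q=1$ cannot be allowed.* Take $\phi(x)=|x|$ and $x_0=1+a$ with $a>0$. Let the error move $y\in\{-a,a\}$ to a random point of $\{-1-a,1+a\}$ with mean $y$. Its variance is $1+2a$, and its size is $1$ with probability greater than $1/2$. Nevertheless $K_t=\infty$.

*The broximal step cannot be replaced by an explicit step.* Apply normalized subgradient steps with independent standard Gaussian errors to $\phi(u,v)=|u|+\epsilon|v|$, starting at $(1,2)$. Almost surely $u_k\neq0$, so each step changes $v_k$ by at most $\epsilon$ apart from the noise. As $\epsilon\downarrow0$, the sequence $v_k$ converges pathwise to a mean-zero random walk, whose time to reach $(-\infty,1]$ has infinite mean. By Fatou's lemma, the expected hitting times are unbounded over this family.

## 5 Conclusion

Unbiased errors of any finite variance preserve an objective-independent hitting time bound for BPM, linear in the initial distance, as long as each step has a fixed chance of being accurate. The worst case is a tower of exactly $d$ exponentials in a power of the noise level.

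We have not determined the power of $\sigma$ at the top of the tower, or the dimension dependence at $\sigma=1$. Our lower bounds also use errors whose law depends on the past. For independent Gaussian errors, Theorem 3.2 applies but may be far from sharp.

## A Proofs

### A.1 Proof of Proposition 3.1

Let $z$ be the minimizer nearest to $x_0$. By (2) and (3), on $\{k<K_t\}$,

$$\mathbb E[\|x_{k+1}-z\|^2\mid\mathcal F_k]\le\|x_k-z\|^2-(1-\sigma^2)t^2.$$

Summing gives $(1-\sigma^2)t^2\,\mathbb E\min\{K_t,H\}\le D_0^2$ for every $H$. Let $H\to\infty$. ∎

### A.2 Proof of Lemma 3.3

We first prove a deterministic length bound. It adapts the mean-width argument for self-contracted curves (Manselli and Pucci, 1991; Daniilidis et al., 2015). The use of Carathéodory's theorem for slightly obtuse cones follows Daniilidis et al. (2018, Lemma 3.1).

**Lemma A.1.** *Let $C_0,\dots,C_{m-1}\subseteq\mathbb R^d$ be closed sets containing a point $z_\star$, any two of which are comparable by inclusion. Suppose that points $u_0,\dots,u_m$ and numbers $\beta_i\ge0$ satisfy*

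$$\operatorname{dist}(u_{i+1},C_i)\le\beta_i,\qquad\|u_{i+1}-z\|\le\|u_i-z\|+\beta_i\quad\text{for all }z\in C_i.$$

*Then $\sum_i\|u_{i+1}-u_i\|\le A\bigl(\|u_0-z_\star\|+\sum_i\beta_i\bigr)$.*

*Proof.* Put $\beta_{ij}=\sum_{i\le l<j}\beta_l$, $\Lambda=2(d+2)$ and $U_i=(u_i,\Lambda\beta_{0i})\in\mathbb R^{d+1}$.

Fix $i<h\le j$. Let $C_l$ be the smallest of $C_i,\dots,C_{j-1}$, and choose $z\in C_l$ with $\|u_{l+1}-z\|\le\beta_l$. Since $z$ belongs to all these sets, the vectors $v=u_h-u_i$, $v'=u_j-u_i$ and $w=z-u_i$ satisfy

$$\|v-w\|\le\|w\|+\beta_{ih},\qquad\|v'-w\|\le\beta_{ij}.$$

The first inequality gives $\langle v,w\rangle\ge\|w\|^2-\|v-w\|\|w\|\ge-\beta_{ih}\|w\|$. The second then gives

$$\langle v,v'\rangle\ge-\beta_{ih}\|v'\|-\beta_{ij}\|v\|-\beta_{ih}\beta_{ij}.$$

Adding $\Lambda^2\beta_{ih}\beta_{ij}$ and applying Cauchy–Schwarz in $\mathbb R^2$, we obtain

$$\langle U_h-U_i,U_j-U_i\rangle\ge-\Lambda^{-1}\|U_h-U_i\|\,\|U_j-U_i\|.\tag{4}$$

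Taking $h=i+1$ in the same two inequalities yields

$$\|u_{i+1}-u_i\|\le2\|v'\|+3\beta_{ij}\le3\|U_j-U_i\|.\tag{5}$$

Now fix $i$ with $u_{i+1}\ne u_i$, and consider the convex hull of the unit vectors $(U_j-U_i)/\|U_j-U_i\|$, $j>i$. Each of its points is a convex combination of at most $d+2$ of them. By (4), its squared norm is at least $1/(d+2)-1/\Lambda=1/\Lambda$. Let $g_i$ be the unit vector in the direction of the point of least norm, and put $\kappa=\Lambda^{-1/2}$. Then $\langle g_i,U_j-U_i\rangle\ge\kappa\|U_j-U_i\|$ for all $j>i$.

The function $F_i(g)=\min_{j\ge i}\langle g,U_j\rangle$ is nondecreasing in $i$. By (5),

$$F_{i+1}(g)-F_i(g)\ge\frac\kappa6\|u_{i+1}-u_i\|\qquad\text{for }g\in B_{\kappa/2}(g_i)\subseteq B_2(0).$$

Averaging over $g\in B_2(0)$ and summing over $i$ gives

$$\Bigl(\frac\kappa4\Bigr)^{d+1}\frac\kappa6\sum_i\|u_{i+1}-u_i\|\le2\operatorname{diam}\{U_0,\dots,U_m\}.$$

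Since $\|u_i-z_\star\|\le\|u_0-z_\star\|+\beta_{0m}$, the diameter is at most $(\Lambda+2)(\|u_0-z_\star\|+\beta_{0m})$. The resulting constant is

$$12(\Lambda+2)\Lambda^{1/2}(16\Lambda)^{(d+1)/2}\le(16\Lambda)^{(d+4)/2}=A.\qquad∎$$

We apply Lemma A.1 with $m=\lceil\tau/N\rceil$, $u_i=x_{iN}$ and $C_i=\bigcap_{iN\le k<(i+1)N}L_k$. These are sublevel sets of $\phi$, so they are comparable and contain $\mathcal X_\star$. Fix $i$ and put $a=iN$. In the next two paragraphs, expectations are conditional on $\mathcal F_a$, and sums run over $a\le k<a+N$.

Let $C^k=\bigcap_{a\le l<k}L_l$, with $C^a=\mathbb R^d$, and let $\rho_k=\operatorname{dist}(x_k,C^k)$. Either $C^{k+1}=L_k\ni y_{k+1}$, or $C^{k+1}=C^k\subseteq L_k$. In both cases, using (2) in the second, $\operatorname{dist}(y_{k+1},C^{k+1})\le\rho_k$. The projection of $y_{k+1}$ onto $C^{k+1}$ is $\mathcal F_k$-measurable, so (3) gives $\mathbb E[\rho_{k+1}^2\mid\mathcal F_k]\le\rho_k^2+\sigma^2$. Hence $\mathbb E\rho_{a+N}\le s\sqrt N$.

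Next put

$$S=\sum e_k,\qquad Z=\sum\langle e_k,y_{k+1}-x_a\rangle,\qquad G=\sum\|e_k\|^2.$$

Expanding $\|x_{k+1}-z\|^2$ and using (2), we find, simultaneously for all $z\in C_i$,

$$\|x_{a+N}-z\|^2\le\|x_a-z\|^2+2\langle S,x_a-z\rangle+2Z+G.$$

Both hypotheses of Lemma A.1 therefore hold with

$$\beta_i=\rho_{a+N}+\|S\|+\sqrt{2|Z|+G}.$$

The triangle inequality in $L^2$ gives $\mathbb E\|y_{k+1}-x_a\|^2\le s^2N^2$. By orthogonality of martingale differences, $\mathbb EZ^2\le s^4N^3$ and $\mathbb E\|S\|^2=\mathbb EG\le s^2N$. Thus $\mathbb E\beta_i\le(2+\sqrt3)sN^{3/4}\le4sN^{3/4}$. Note also that $\sum n_k=u_i-u_{i+1}+S$.

Since $\{i<m\}\in\mathcal F_{iN}$ and $\mathbb Em\le1+T/N$, the expectation in Lemma 3.3 is at most

$$A\bigl(D_0+5sN^{3/4}(1+T/N)\bigr).$$

The claim follows because $D_0>1$. ∎

### A.3 Proof of Lemma 3.5

Write $N=N_j$, $M=N^{4d}$, $N'=N^{16M}$ and $\eta=1/(NM)$. Let $E$ be a subspace of dimension $j+1$, with orthogonal projector $P$. Relative to $E$, call an index $k<\tau$

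- *transverse* if $\operatorname{dist}(n_k,E)>\eta$;
- *confined* if $\|P(z-y_{k+1})\|<N^3$ for every $z\in L_k\cap B_{2M}(y_{k+1})$;
- *marked* if it is transverse or confined.

For fixed $E$, the event that $k$ is marked belongs to $\mathcal F_k$.

**Step 1: every slow and spread $j$-block contains a marked index.** Suppose that such a block $I$ has none. Let $k^*\in I$ minimize $\phi(y_{k+1})$. Since $k^*$ is not confined, there is $z\in L_{k^*}$ for which $w=y_{k^*+1}-z$ satisfies $\|w\|\le2M$ and $\|Pw\|\ge N^3$.

For every $k\in I$ we have $z\in L_k$, and slowness gives $\|y_{k+1}-y_{k^*+1}\|\le N+N^2\le2N^2$. By (2), $\langle n_k,w\rangle\ge-2N^2$. As $k$ is not transverse, $|\langle n_k,w-Pw\rangle|\le2M\eta\le1$. The unit vector $u=Pw/\|Pw\|$ therefore satisfies $\langle n_k,u\rangle\ge-3/N$ throughout $I$. Using slowness again,

$$\sum_{k\in I}|\langle n_k,u\rangle|\le\sum_{k\in I}\langle n_k,u\rangle+6\le\tfrac14N^{7/8}+6.$$

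It follows that

$$\sum_{k\in I}\operatorname{dist}(n_k,E\cap u^\perp)\le N\eta+\tfrac14N^{7/8}+6<N^{7/8}.$$

Since $E\cap u^\perp$ has dimension $j$, this contradicts the assumption that $I$ is spread.

**Step 2: accurate steps after a marked index produce a transverse index.** Let $k$ be marked, with $k+M<\tau$ and $\|e_k\|,\dots,\|e_{k+M-1}\|\le q$. We claim that one of $k,\dots,k+M$ is transverse. Suppose not. Then $k$ is confined.

For $k<l\le k+M$ we have $y_l\in B_1(x_l)$, so $\phi(y_{l+1})\le\phi(y_l)$. Also, $y_l-y_{l+1}=n_l-e_{l-1}$ has norm at most $2$. Hence the points $y_{k+1},\dots,y_{k+M+1}$ lie in $L_k$ and form a set of diameter at most $2M$. For $k<l<h\le k+M+1$, we have $y_h\in L_l$, and (2) gives

$$\langle n_l,y_l-y_h\rangle\ge\langle n_l,n_l-e_{l-1}\rangle\ge1-q\ge5/N.$$

Since $l$ is not transverse, $\|P(y_l-y_h)\|\ge5/N-2M\eta=3/N$.

By confinement, these $M+1$ projected points lie in a ball of radius $N^3$. Comparing volumes gives $M+1\le(1+2N^4/3)^d\le M$, a contradiction.

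**Step 3: concentration for all subspaces at once.** Choose a deterministic $\eta/2$-net $\mathcal E$ of the $(j+1)$-dimensional subspaces, with distance measured by the operator norm of the difference of projectors. The usual volume bound allows $|\mathcal E|\le(5/\eta)^{d^2}$.

For $E\in\mathcal E$, let $X_k$ indicate that $k<\tau$ and $k$ is marked. Let $G_k$ indicate that $\|e_k\|,\dots,\|e_{k+M-1}\|\le q$. By (3), $\mathbb E[G_k\mid\mathcal F_k]\ge p^M\ge N^{-M}$. Define

$$Y_E=\sum_{k\in I'}X_k\bigl(G_k-\mathbb E[G_k\mid\mathcal F_k]\bigr).$$

The $k$th term is bounded by $1$, is $\mathcal F_{k+M}$-measurable, and has mean zero given $\mathcal F_k$. Terms at least $M$ apart are therefore orthogonal, and $\mathbb E[Y_E^2\mid\mathcal F_a]\le2MN'$.

Put $\theta=N^{-M-2}$, and let $\mathcal B_{I'}$ be the event that $|Y_E|>\theta N'$ for some $E\in\mathcal E$. Chebyshev's inequality gives

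$$\mathbb P(\mathcal B_{I'}\mid\mathcal F_a)\le(5NM)^{d^2}\frac{2M}{\theta^2N'}\le N^{(4d+2)d^2+4d+5-14M}\le\frac1N.$$

Suppose that $\mathcal B_{I'}$ does not occur, that $I'\subseteq[0,\tau)$, and that at least half of its $j$-blocks are slow and spread. Fix $E\in\mathcal E$. Step 1 gives $\sum_{k\in I'}X_k\ge N'/(2N)$, so

$$\sum_{k\in I'}X_kG_k\ge\frac{N^{-M}N'}{2N}-\theta N'\ge2\theta N'.$$

Discard the last $M\le\theta N'$ indices of $I'$, and apply Step 2 to the remaining indices with $X_kG_k=1$. Each transverse index is obtained at most $M+1\le2M$ times. Thus $I'$ contains at least $\theta N'/(2M)$ transverse indices.

Finally, let $F$ be any subspace of dimension $j+1$, and choose $E\in\mathcal E$ within $\eta/2$ of it. Every index transverse to $E$ has $\operatorname{dist}(n_k,F)\ge\eta/2$. Therefore

$$\sum_{k\in I'}\operatorname{dist}(n_k,F)\ge\frac{\eta\theta N'}{4M}=\tfrac14N^{-M-8d-3}N'\ge N^{-2M}N'=(N')^{7/8}.\qquad∎$$

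### A.4 Proof of Lemma 4.3

We first show that $\operatorname{brox}^1_{\phi_\epsilon}(x_\epsilon)\to\Pi(x)$ whenever $\epsilon\downarrow0$, $x_\epsilon\to x$ and $\|x\|>1$. The broximal point is the projection of $x_\epsilon$ onto a product of centered balls with radii $a_\epsilon\epsilon^{-i}$, for some $a_\epsilon>0$. Along a subsequence these radii converge in $[0,\infty]$. Their consecutive ratios diverge, so the limit has the form $(0,\dots,0,r,\infty,\dots,\infty)$ with $r\in[0,\infty]$.

Every cluster point of the broximal points is thus obtained from $x$ by setting some initial components to zero, shrinking the next one radially, and keeping the rest. Such points form a path from $x$ to $0$ along which the distance from $x$ strictly increases. The cluster point is at distance $1$ from $x$, so it equals $\Pi(x)$.

Now run Inexact BPM on $\phi_\epsilon$ from $x_0$, using the errors generated by the chain. Assumption 2.2 holds for the filtration of the chain and every $q\in[0,1)$. By induction on $k$, the iterates converge pathwise to those of the chain for each $k<K$. Hence $\liminf_{\epsilon\downarrow0}K_t\ge K$, and Fatou's lemma proves the claim. ∎

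### A.5 Proof of Lemma 4.4

Each rule has a size function $h$. If $h(y)\le\Gamma$, then with probability $\lambda$ the rule makes a mean-zero jump that increases $h$ by exactly $J$. In all other cases $e=0$. The jumps are as follows.

(a) Take $\mathcal S=\mathbb R$ and $h(y)=|y|$. Jump to $\pm(|y|+J)$, with probabilities chosen so that the mean is $y$. The second moment of the jump is $2J|y|+J^2$.

(b) Take $\mathcal S=\mathbb Z^{\Gamma+J}$ and $h(y)=\|y\|_1$. Replace the first $J$ zero coordinates by independent uniform signs. There are enough zero coordinates because $h(y)\le\Gamma$.

(c) Take $\mathcal S=\mathbb R^2$ and $h(y)=\|y\|$. Add a vector orthogonal to $y$, with a uniform sign and squared length $2J\|y\|+J^2$.

The stated bounds on the errors follow. In each case, writing $h_k=h(x_k)$, a time is idle exactly when $h_k\le1$. At every other time, $h(\Pi(x_k))=h_k-1$.

The function $\zeta\mapsto\lambda\zeta^{J-1}+(1-\lambda)\zeta^{-1}$ equals $1$ at $\zeta=1$ and has derivative $\mu-1>0$ there. Fix $\zeta\in(0,1)$ at which it is at most $1$. Considering separately $h_k-1\le\Gamma$ and $h_k-1>\Gamma$, we get

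$$\mathbb E[\zeta^{h_{k+1}}\mid\mathcal F_k]\le\zeta^{h_k}+\zeta^\Gamma\qquad\text{whenever }h_k>1.$$

As $J,\Gamma\ge2$, we have $h_1\ge2$ with probability at least $\lambda$, from any $y_1$. Conditionally on this event, optional stopping gives

$$\zeta\,\mathbb P(\text{some time in }[1,\ell]\text{ is idle})\le\zeta^2+\ell\zeta^\Gamma.$$

The rule is therefore $(\alpha,\ell)$-persistent with $\alpha=\lambda(1-\zeta)/2$ and $\ell=\lfloor\frac12(1-\zeta)\zeta^{1-\Gamma}\rfloor$. This value of $\ell$ grows exponentially in $\Gamma$. ∎

### A.6 Proof of Lemma 4.5

The new state space is the product of $\mathcal S$ and the new factor. Use the old rule on the old factors. At each step, also toss an independent coin. On tails, the new component $w$ receives no error. On heads, proceed as follows.

- *Line.* Heads has probability $R^{-4}$. If $|w|<2R$, replace $w$ by $\pm2R$ with mean $w$; otherwise leave it unchanged. Put $g=1$.
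- *Plane.* Heads has probability $1/R$. Add a vector orthogonal to $w$, with a uniform sign and squared length $1/R$. Put $g=4R^3$.

The bounds on the added variance and failure probability follow from $R\ge4$. These errors never decrease $\|w\|$, and $g$ heads with no decrease in between bring it to at least $2R$. The number of heads in $R^6$ tosses has mean at least $\max\{2g,R^2\}$. By Chebyshev's inequality, it is smaller than $g$ with probability at most $4/R^2\le1/R$.

By the definition of $\Pi$, the old components evolve as the old chain. Call its idle times *service times*. The map $\Pi$ changes $w$ only at service times, and then decreases its norm by at most $1$. Call a service time $k$ *low* if the new component of $x_k$ has norm less than $2R$.

From any state, with probability at least $\alpha'=\alpha-1/R$, the next $R^6$ iterates include no service time and the corresponding tosses include at least $g$ heads. Hence, conditionally on the past at any finite stopping time,

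$$\mathbb P(\text{the next service time exists and is low})\le1-\alpha'.\tag{6}$$

In particular, with probability at least $\alpha'$, the first service time $k\geq1$ either does not exist or is not low. An idle time of the new chain is a service time with $\|w\|\le1$. On the event just described, it must therefore end a run of at least $2R-1\ge R+1$ consecutive low service times. By (6), the probability that such a run starts at a given time is at most $(1-\alpha')^R\le e^{-\alpha'R}$. A union bound over the starting times $1,\dots,\ell'$ proves the claim. ∎

### A.7 Proof of Theorem 4.1

Given $\mu$, put $J=\lceil2\mu/(1-p)\rceil$ and start from a rule of Lemma 4.4. Define

$$R_0=\lfloor\ell^{1/6}\rfloor,\qquad R_{i+1}=\lfloor e^{\alpha R_i/24}\rfloor,\qquad a_i=\alpha R_i/48.$$

For all sufficiently large $\Gamma$, we have $4/R_0\le\min\{\alpha/2,1-p\}$ and $a_0\ge e^{c_1\Gamma}$, where $c_1=c_0/12$. We also have, for every $i$,

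$$R_{i+1}\ge2R_i,\qquad R_{i+1}^6e^{-\alpha R_i/2}\le e^{-\alpha R_i/4}\le1/R_i,\qquad a_{i+1}\ge e^{a_i}.$$

In particular, $\sum_i1/R_i\le2/R_0$.

Apply Lemma 4.5 repeatedly. By induction, after $i$ applications the rule is $(\alpha_i,\ell_i)$-persistent with

$$\alpha_i=\alpha-\sum_{l<i}\frac2{R_l}\ge\frac\alpha2+\frac2{R_i},\qquad \ell_i=R_i^6.$$

Its failure probability is at most $1-p$, and its variance has increased by at most $2/R_0$. Moreover,

$$\alpha_i\ell_i\ge4a_i\ge4\exp_{i+1}(c_1\Gamma).\tag{7}$$

From $x_0=(2,0,\dots,0)$, the first idle time has mean at least $\alpha_i\ell_i$. Lemma 4.3 transfers this bound to Inexact BPM, so it remains to choose the parameters.

*(i)* Use rule (a) with $\mu=2$ and $\Gamma=\lfloor\sigma^2/8\rfloor$, and append $d-1$ lines. For large $\sigma$ the variance is at most $4\Gamma+2J+1\le\sigma^2$. The first claim follows from (7).

For the second claim, append only $d-2$ lines in this way, followed by a last line that receives no errors. Start at $(0,\dots,0,m)$ with $m=\lfloor D\rfloor$. Time $0$ is the first service time of the last coordinate. That coordinate stays at least $2$ up to and including its $(m-1)$st service time. Each of the $m-2$ intervening gaps has conditional mean at least $\alpha_{d-2}\ell_{d-2}$. Since $m-2\ge D/4$, inequality (7) gives $\mathbb EK\ge\exp_{d-1}(c_1\Gamma)\,D$.

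*(ii)* Use rule (b) with $\mu=(1+\sigma^2)/2$. Fix $\Gamma$ large enough that, in addition, $c_1\Gamma\ge1$ and $2/R_0\le\sigma^2-\mu$. Put $d_0=\Gamma+J$, append $d-d_0$ lines, and apply (7).

*(iii)* Use rule (c) with $\mu=2$ and $\Gamma=\lfloor\sigma^2/(4J)\rfloor$, and append $d/2-1$ planes. For large $\sigma$, every error satisfies

$$\|e\|^2\le J(2\Gamma+J)+2/R_0\le\sigma^2.$$

The proof of Lemma 4.3 uses the same errors as the chain, so (7) gives the claim. ∎
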